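\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hu}{\hat{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A short proof of the guarantees for heteroscedastic\\ residuals-based sample average approximation}
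\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite sample guarantee of Kannan, Bayraksan, and Luedtke for residuals-based contextual stochastic optimization with heteroscedastic errors.
In suitable variables, the scenarios are a location term plus a trilinear map of norm at most one.
Expanding this map gives a single deterministic inequality, from which the finite sample guarantee, consistency, and rates of convergence each follow in a few lines.
The proof uses weaker assumptions than the original, and its finite sample part accommodates Gaussian errors.
\\[0.09in]
{\small\textbf{Key words:} stochastic programming, covariates, heteroscedasticity, convergence rate, large deviations}
\end{abstract}

\section{Introduction}

We revisit the analysis of a data-driven approximation to the \emph{conditional stochastic program}
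\begin{equation}
\label{eqn:sp}
\min_{z\in\Z}\ \E[c(z,Y)\mid X=x]. \tag{SP}
\end{equation}
The decision $z$ is chosen after the covariates $X$ are observed and before the uncertain parameters $Y$ are revealed.
For instance, a system operator may schedule generators knowing the weather forecast but not the available wind power.
The problem is heteroscedastic when the covariates affect the spread of $Y$ as well as its mean.

Residuals-based methods build scenarios for~\eqref{eqn:sp} from a fitted regression model and its residuals~\cite{ban,deng,kblsaa,kbldro}.
Kannan et al.~\cite{kbl} extend this form of sample average approximation (SAA) to heteroscedastic errors.
Their main result~\cite[Theorem~7]{kbl} says that the mean distance between the estimated and the true scenarios exceeds any fixed tolerance with exponentially small probability.
Its proof bounds this distance by four terms containing up to four random factors each~\cite[inequality~(8)]{kbl}, controls one factor by an auxiliary lemma, and derives a separate tail estimate for every term.
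The same inequality reappears as Lemma~2 in the preprint version of~\cite{kblsaa}, while the decision-dependent extensions~\cite{sun,zhu} work with homoscedastic errors.
We are not aware of another proof in the heteroscedastic case.

We replace this argument with one observation.
Take as variables the scale matrix at the new covariate, the \emph{inverse} scale matrices at the data points, and the \emph{unstandardized} residuals.
The centered scenarios are trilinear in these variables, and the regression assumptions of~\cite{kbl} control the error in each of them in just the norm that makes the trilinear map bounded.
The scenarios are therefore Lipschitz in the regression errors on every ball, uniformly in the sample size, and it only remains to bound the probability of leaving one fixed ball.

That bounded multilinear maps are Lipschitz on balls is a textbook fact (cf.~\cite[Chapter~V]{dieudonne}).
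The four measures of regression error, and the use of the Cauchy--Schwarz inequality to bring them in, are due to~\cite{kbl}.
Our contribution is the reduction to that fact, which removes the term-by-term analysis and shows what is really needed of the data.
Sections~\ref{sec:bound} and~\ref{sec:finite} contain the whole proof of~\cite[Theorem~7]{kbl}.
We also prove the other five theorems of~\cite{kbl}, and rely on no result from the works above.

\paragraph{Notation.}
Vectors carry the Euclidean norm and matrices the induced norm, both written $\norm{\cdot}$, and $[n]:=\{1,\dots,n\}$.
For a tuple $w=(w^i)_{i\in[n]}$ of vectors or matrices, set $\abs{w}_p:=(\frac1n\sum_{i=1}^n\norm{w^i}^p)^{1/p}$.
Tuples are added and multiplied entrywise, with a single vector or matrix acting as a constant tuple.
For sets $S$ and $T$, put $\mathbb{D}(S,T):=\sup_{z\in S}\dist(z,T)$.
The symbols $\pto$ and $O_p$ have their usual meanings, and `a.e.\ $x$' refers to the law of $X$.
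Nonnegative random variables $V_n$ \emph{vanish exponentially} if for every $\kappa>0$ there are $K,\beta>0$ with $\Prob\{V_n>\kappa\}\le K\exp(-n\beta)$ for all $n\in\mathbb{N}$.\footnote{It suffices to check $\kappa=1,\frac12,\frac13,\dots$, so the order of the quantifiers `for every $\kappa$' and `for a.e.\ $x$' is immaterial below.}
All functions and selections are taken to be measurable.

\section{Residuals-based approximations under heteroscedasticity}

\subsection{Framework}

We work in the setting of~\cite{kbl}.
Thus $Y=f^*(X)+Q^*(X)\eps$, where the error $\eps$ has mean zero and is independent of $X$, and $Q^*(x)$ is positive definite for a.e.\ $x$ in the support $\X$ of $X$.
The support $\Y$ of $Y$ is convex, and $\Z\subset\mathbb{R}^{d_z}$ is nonempty and compact.
For a.e.\ $x\in\X$, the objective
\[
g(z;x):=\E\bigl[c(z,f^*(x)+Q^*(x)\eps)\bigr]
\]
of~\eqref{eqn:sp} is finite and lower semicontinuous on $\Z$. Its minimum is $v^*(x)$ and its set of minimizers is $S^*(x)$.

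The data are $n$ observations $(y^i,x^i)$ of $(Y,X)$, which need not be independent.
A regression method returns estimates $\hf_n$ and $\hQ_n$, the latter with positive definite values.
The true errors and the residuals are
\[
\eps^i:=[Q^*(x^i)]^{-1}(y^i-f^*(x^i)),\qquad
\hat\eps^i_n:=[\hQ_n(x^i)]^{-1}(y^i-\hf_n(x^i)),\qquad i\in[n].
\]
They define the objectives of the \emph{full-information SAA} and the \emph{empirical residuals-based SAA} (ER-SAA),
\[
g^*_n(z;x):=\frac1n\sum_{i=1}^n c\bigl(z,f^*(x)+Q^*(x)\eps^i\bigr),\qquad
\hat g_n(z;x):=\frac1n\sum_{i=1}^n c\bigl(z,\proj_\Y(\hf_n(x)+\hQ_n(x)\hat\eps^i_n)\bigr),
\]
where $\proj_\Y$ is the orthogonal projection onto $\Y$.
As in~\cite{kbl}, the minimum $\hat v_n(x)$ of $\hat g_n(\cdot;x)$ over $\Z$ is taken to be attained. We write $\hat S_n(x)$ for the set of minimizers and $\hat z_n(x)$ for one of them.
The analysis involves the sampling error $G_n(x):=\sup_{z\in\Z}\abs{g^*_n(z;x)-g(z;x)}$ and the \emph{mean deviation term}
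\[
D_n(x):=\frac1n\sum_{i=1}^n\norm[\big]{(\hf_n(x)+\hQ_n(x)\hat\eps^i_n)-(f^*(x)+Q^*(x)\eps^i)}.
\]

\subsection{Theoretical results for the ER-SAA problem}

We first recall why the mean deviation term matters.
The argument in this subsection is standard (cf.~\cite[Chapter~5]{sdr} and~\cite{kblsaa}) and is included for completeness.

\begin{assumption}
\label{ass:lip}
There is a constant $L>0$ such that $c(z,\cdot)$ is $L$-Lipschitz on $\Y$ for every $z\in\Z$.
\end{assumption}

\begin{theorem}[\textbf{Guarantees for solutions}]
\label{thm:saa}
Under Assumption~\ref{ass:lip}, the following hold for a.e.\ $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item If $G_n(x)\pto0$ and $D_n(x)\pto0$, then
\[
\hat v_n(x)\pto v^*(x),\qquad \mathbb{D}(\hat S_n(x),S^*(x))\pto0,\qquad \sup_{z\in\hat S_n(x)}g(z;x)\pto v^*(x).
\]
\item If $G_n(x)=O_p(n^{-1/2})$ and $D_n(x)=O_p(n^{-r/2})$ with $r\in(0,1]$, then $\hat v_n(x)-v^*(x)$ and $g(\hat z_n(x);x)-v^*(x)$ are both $O_p(n^{-r/2})$.
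\item If $G_n(x)$ and $D_n(x)$ vanish exponentially, then so do $\mathbb{D}(\hat S_n(x),S^*(x))$ and $\dist(\hat z_n(x),S^*(x))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fubini's theorem, for a.e.\ $x$ the points $f^*(x)+Q^*(x)\eps^i$ lie in $\Y$ almost surely.
Fix such an $x$ and drop it from the notation.
Since $\proj_\Y$ is nonexpansive and fixes these points, $\sup_\Z\abs{\hat g_n-g}\le E_n:=G_n+LD_n$. Hence
\begin{equation}
\label{eqn:value}
\abs{\hat v_n-v^*}\le E_n\qquad\text{and}\qquad 0\le g(z)-v^*\le2E_n,\quad\forall z\in\hat S_n.
\end{equation}
For $\eta>0$, the set $\{z\in\Z:\dist(z,S^*)\ge\eta\}$ is compact and contains no minimizer of $g$.
By lower semicontinuity, $g>v^*+2\rho$ on this set for some $\rho>0$.
By~\eqref{eqn:value}, the set misses $\hat S_n$ when $E_n\le\rho$, so
\begin{equation}
\label{eqn:solution}
\Prob\{\mathbb{D}(\hat S_n,S^*)>\eta\}\le\Prob\{G_n>\rho/2\}+\Prob\{D_n>\rho/(2L)\}.
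\end{equation}
All three claims follow from~\eqref{eqn:value} and~\eqref{eqn:solution}.
\end{proof}

This proves Theorems~1--3 of~\cite{kbl}.
Indeed, the conditions on $G_n(x)$ in (i) and (iii) are Assumptions~2 and~4 there.
Assumption~3 there says that $\sqrt n\,(g_n^*-g)$ converges in distribution in the supremum norm, which gives $G_n(x)=O_p(n^{-1/2})$.

\section{Analysis of the mean deviation term}

\subsection{A Lipschitz bound}
\label{sec:bound}

Fix $n$ and $x$, and abbreviate $f^*(x)$, $Q^*(x)$, $\hf_n(x)$, $\hQ_n(x)$ to $f$, $Q$, $\hf$, $\hQ$.
Define tuples $A,\hA,u,\hu$ by
\[
A^i:=[Q^*(x^i)]^{-1},\qquad \hA^i:=[\hQ_n(x^i)]^{-1},\qquad u^i:=y^i-f^*(x^i),\qquad \hu^i:=y^i-\hf_n(x^i).
\]
Then $D_n(x)=\abs{(\hf+\hQ\hA\hu)-(f+QAu)}_1$.
We measure the regression error and the size of the data by
\[
\Delta_n(x):=\max\bigl\{\norm{\hf-f},\ \norm{\hQ-Q},\ \abs{\hA-A}_2,\ \abs{\hu-u}_2\bigr\},\qquad
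M_n:=\max\bigl\{\abs{A}_2,\ \abs{u}_2\bigr\}.
\]
Because $\hu^i-u^i=f^*(x^i)-\hf_n(x^i)$, the four entries of $\Delta_n(x)$ are exactly the four regression errors on which~\cite{kbl} places its assumptions.

\begin{lemma}
\label{lem:main}
If $b\ge\max\{1,\norm{Q^*(x)},M_n,\Delta_n(x)\}$, then $D_n(x)\le8b^2\Delta_n(x)$.
\end{lemma}

\begin{proof}
For a matrix $R$, a tuple of matrices $B$, and a tuple of vectors $w$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:trilinear}
\abs{RBw}_1\le\norm{R}\,\abs{B}_2\,\abs{w}_2.
\end{equation}
Multiplying out
\[
\hQ\hA\hu-QAu=\bigl(Q+(\hQ-Q)\bigr)\bigl(A+(\hA-A)\bigr)\bigl(u+(\hu-u)\bigr)-QAu
\]
leaves seven products.
In the norms of~\eqref{eqn:trilinear}, each has one factor of size at most $\Delta_n(x)$ and two others of size at most $b$.
Therefore $D_n(x)\le\norm{\hf-f}+7b^2\Delta_n(x)\le8b^2\Delta_n(x)$.
\end{proof}

The assumptions of~\cite{kbl} on the data are phrased through $\abs{A}_2$ and the fourth-moment averages
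$q_n:=\abs{(Q^*(x^i))_{i\in[n]}}_4$ and $e_n:=\abs{(\eps^i)_{i\in[n]}}_4$.
Since $u^i=Q^*(x^i)\eps^i$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eqn:compare}
M_n\le\max\{\abs{A}_2,\ q_ne_n\}.
\end{equation}
We denote the corresponding population quantities by $\mu_A:=(\E\norm{[Q^*(X)]^{-1}}^2)^{1/2}$, $\mu_q:=(\E\norm{Q^*(X)}^4)^{1/4}$, and $\mu_e:=(\E\norm{\eps}^4)^{1/4}$.
Their finiteness is implicit in the assumptions of~\cite{kbl}.

\subsection{Consistency and rates of convergence}

The asymptotic results need only the following condition on the data.

\begin{assumption}
\label{ass:tight}
$M_n=O_p(1)$.
\end{assumption}

Assumptions~5 and~6 of~\cite{kbl} state that $\abs{A}_2\pto\mu_A$, $q_n\pto\mu_q$, and $e_n\pto\mu_e$, so they imply Assumption~\ref{ass:tight} by~\eqref{eqn:compare}.
Assumptions~7 and~8 of~\cite{kbl} state, respectively, that $\Delta_n(x)\pto0$ and that $\Delta_n(x)=O_p(n^{-r/2})$ for a.e.\ $x$.
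The next result therefore contains Theorems~5 and~6 of~\cite{kbl}.

\begin{theorem}[\textbf{Consistency and rate of convergence}]
\label{thm:asymp}
Suppose Assumption~\ref{ass:tight} holds and $\Delta_n(x)\pto0$. Then $D_n(x)\pto0$.
If in addition $\Delta_n(x)=O_p(n^{-r/2})$, then $D_n(x)=O_p(n^{-r/2})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $b=\max\{1,\norm{Q^*(x)},M_n,\Delta_n(x)\}$, which is $O_p(1)$.
\end{proof}

\subsection{Finite sample guarantees}
\label{sec:finite}

We now pass to the exponential versions of these conditions.

\begin{assumption}
\label{ass:reg}
For a.e.\ $x\in\X$ and every $t>0$, there are constants $K_\Delta(t,x),\beta_\Delta(t,x)>0$ such that
$\Prob\{\Delta_n(x)>t\}\le K_\Delta(t,x)\exp(-n\beta_\Delta(t,x))$ for all $n\in\mathbb{N}$.
\end{assumption}

\begin{assumption}
\label{ass:data}
There are constants $m,K_M,\beta_M>0$ such that $\Prob\{M_n>m\}\le K_M\exp(-n\beta_M)$ for all $n\in\mathbb{N}$.
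\end{assumption}

Both follow from the hypotheses of~\cite[Theorem~7]{kbl}, which are Assumptions~9--11 of that paper.
Assumption~9 says that each of the four entries of $\Delta_n(x)$ vanishes exponentially for a.e.\ $x$. By a union bound, this is Assumption~\ref{ass:reg}.
Assumptions~10 and~11 say that, for every $\kappa>0$, each of the events
\[
\{\abs{A}_2>\mu_A+\kappa\},\qquad\{q_n>\mu_q+\kappa\},\qquad\{e_n>\mu_e+\kappa\},\qquad
\Bigl\{\tfrac1n\textstyle\sum_{i=1}^n\norm{\eps^i}>\E\norm{\eps}+\kappa\Bigr\}
\]
has probability at most $\exp(-n\gamma(\kappa))$ for some $\gamma(\kappa)>0$.
We use only the first three, and only at $\kappa=1$.
By~\eqref{eqn:compare}, they give Assumption~\ref{ass:data} with $m=\max\{\mu_A+1,(\mu_q+1)(\mu_e+1)\}$, $K_M=3$, and $\beta_M=\gamma(1)$.
Hence the following theorem contains~\cite[Theorem~7]{kbl}.

\begin{theorem}[\textbf{Finite sample guarantee}]
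\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:data}, for a.e.\ $x\in\X$ and every $\kappa>0$ there are constants $\tilde K(\kappa,x),\tilde\beta(\kappa,x)>0$ with
\[
\Prob\{D_n(x)>\kappa\}\le\tilde K(\kappa,x)\exp(-n\tilde\beta(\kappa,x)),\qquad\forall n\in\mathbb{N}.
\]
\end{theorem}

\begin{proof}
Let $b:=\max\{1,\norm{Q^*(x)},m\}$ and $t:=\min\{b,\kappa/(8b^2)\}$.
If $M_n\le m$ and $\Delta_n(x)\le t$, then Lemma~\ref{lem:main} gives $D_n(x)\le8b^2t\le\kappa$. Consequently,
\[
\Prob\{D_n(x)>\kappa\}\le\Prob\{M_n>m\}+\Prob\{\Delta_n(x)>t\},
\]
and we may take $\tilde K(\kappa,x):=K_M+K_\Delta(t,x)$ and $\tilde\beta(\kappa,x):=\min\{\beta_M,\beta_\Delta(t,x)\}$.
\end{proof}

The proof also gives a sample size estimate.
For $\kappa\le8b^3$ the tolerance $t=\kappa/(8b^2)$ is linear in $\kappa$, and $D_n(x)\le\kappa$ with probability at least $1-\alpha$ once
\[
n\ge\max\biggl\{\frac{\log(2K_M/\alpha)}{\beta_M},\ \frac{\log(2K_\Delta(t,x)/\alpha)}{\beta_\Delta(t,x)}\biggr\}.
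\]
The first entry does not depend on $\kappa$, unlike its counterparts in~\cite{kbl}.
On the other hand, we use one tolerance for all four regression errors, so our constants need not be better in every instance.

Theorems~\ref{thm:asymp} and~\ref{thm:main} supply the conditions on $D_n(x)$ in all three parts of Theorem~\ref{thm:saa}.
They also extend to the power mean deviations of order $p\ge1$ that arise in distributionally robust formulations~\cite{kbldro}.
One replaces $\abs{\cdot}_1$ by $\abs{\cdot}_p$ and $\abs{\cdot}_2$ by $\abs{\cdot}_{2p}$ in~\eqref{eqn:trilinear} and in the definitions of $D_n$, $\Delta_n$, and $M_n$, and the proofs are unchanged.

\section{Some data models that satisfy our assumptions}

Nothing in this section is needed for the proofs above.
Our conditions on the regression estimates coincide with those of~\cite{kbl}, whose Section~4 reviews methods that satisfy them.
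We therefore discuss only Assumptions~\ref{ass:tight} and~\ref{ass:data}.
Let $W:=\norm{[Q^*(X)]^{-1}}^2+\norm{Q^*(X)\eps}^2$, and let $W^i$ be its value at the $i$th observation, so that $M_n^2\le\frac1n\sum_{i=1}^nW^i$.

\begin{example}[Finite second moments]
If $\E[W]<\infty$, then Markov's inequality gives Assumption~\ref{ass:tight}, whatever the dependence between the observations.
\end{example}

\begin{example}[Gaussian tails]
Suppose the observations are independent and $C:=\E[\exp(\lambda W)]<\infty$ for some $\lambda>0$.
Markov's inequality gives $\Prob\{M_n>m\}\le C^n\exp(-n\lambda m^2)$, so Assumption~\ref{ass:data} holds with $m^2=(1+\log C)/\lambda$ and $K_M=\beta_M=1$.
This covers Gaussian errors when $Q^*$ and its inverse are bounded.
In contrast, Assumption~11 of~\cite{kbl} fails for scalar standard normal errors, because for every $s>0$
\[
\Prob\{e_n>s\}\ge\Prob\{\abs{\eps^1}>sn^{1/4}\}=\exp\bigl(-(s^2/2+o(1))\sqrt n\bigr).
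\]
\end{example}

Finally, Assumption~\ref{ass:data} cannot be weakened unless more is known about the estimates.

\begin{proposition}
Suppose the observations are independent, the law of $X$ has no atoms, and Assumption~\ref{ass:data} fails.
Then there are data-dependent functions $\hf_n$ and $\hQ_n$ that satisfy Assumption~\ref{ass:reg} and for which, for a.e.\ $x\in\X$, $D_n(x)$ does not vanish exponentially.
\end{proposition}

\begin{proof}
Since Assumption~\ref{ass:data} fails, there are $n_1<n_2<\cdots$ with $\Prob\{M_{n_k}>k\}>\exp(-n_k/k)$.
Set $t_{n_k}:=1/k$, and $t_n:=0$ for all other $n$.
Let $\hf_n$ and $\hQ_n$ agree with $f^*$ and $Q^*$ away from the points $x^i$, which are almost surely distinct.
At these points, define them through
\[
(\hA^i,\hu^i):=
\begin{cases}
\bigl(A^i+t_n\norm{u^i}I/M_n,\ u^i\bigr)&\text{if }M_n=\abs{u}_2,\\[2pt]
\bigl(A^i,\ u^i+t_n\norm{A^i}w^i/M_n\bigr)&\text{otherwise,}
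\end{cases}
\]
where $I$ is the identity matrix and $w^i$ is a unit vector with $\norm{A^iw^i}=\norm{A^i}$.
Fix $x$ such that the least eigenvalue $\sigma$ of $Q^*(x)$ is positive.
Almost surely $x$ is not a data point, and then in both cases $\Delta_n(x)=t_n$ and $D_n(x)\ge\sigma t_nM_n$.
As $t_n$ is deterministic and tends to zero, Assumption~\ref{ass:reg} holds.
However, $\Prob\{D_{n_k}(x)>\sigma\}>\exp(-n_k/k)$ for every $k$, which rules out an exponential bound.
\end{proof}

\section{Conclusion}

The guarantees of Kannan et al.~\cite{kbl} for the mean deviation term all follow from the expansion of one trilinear expression.
Beyond accurate regression estimates, the argument asks only that two empirical second moments stay below a fixed level with high probability.
Verifying Assumption~\ref{ass:reg} for specific estimators of $Q^*$, a question raised in~\cite{kbl}, is a separate statistical problem that we have not addressed.

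\end{document}
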